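\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs,bm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}[section]

\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ic}{I_{\bS|\bN}(\bp)}

\begin{document}

\begin{center}
\textbf{\large The Minimum Conditional Information in Response-Adaptive Allocation Designs}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a response-adaptive allocation design the treatment sample sizes carry information about the success probabilities, and inference conditional on the sample sizes gives this information up. This paper determines how little can remain. For $n$ subjects with binary responses and fixed success probabilities in $(0,1)$, the minimum over all designs of the expected trace of the conditional Fisher information is shown to be of exact order $(\log n)^2$ for two treatments, and of order one for three or more. The lower bounds require no regularity of the allocation rule. Both orders are attained by changing only the last $O(n/\log n)$ allocations of an arbitrary design, using a deterministic rule that depends on $n$ but not on the success probabilities. The change preserves the limiting allocation proportions, yet it leaves conditional tests with no asymptotic power beyond their level against alternatives at distance of order $n^{-1/2}$.
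\end{abstract}

\section{Introduction}

A response-adaptive allocation design uses the responses observed so far to decide which treatment the next subject receives. The treatment sample sizes are then random, and their distribution depends on the success probabilities. The analyst can either average over the possible sample sizes or hold them fixed at their observed values. The second choice gives error rates that are valid for the allocation actually obtained, but it discards whatever the sample sizes say about the parameters. For the randomized play the winner rule this trade-off was debated by \citet{Wei} and \citet{Begg}.

\citet{Lane} examined the question for general designs with binary responses and a fixed total sample size $n$. That paper expresses the conditional information through the conditional variance of the unconditional maximum likelihood estimate. It also shows numerically that, for several standard designs, conditional information is comparable to unconditional information and sometimes exceeds it. The conditions of \citet{Lane} place almost no restriction on the allocation rule. It is natural to ask how much conditional information they guarantee.

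The existing general results give little indication. \citet{Marschner} and \citet{Tarima} decompose the total information into a part contained in the realized design and a part that remains after conditioning. This bounds the average conditional information from above. In the other direction, \citet{Chen} show for batched Gaussian experiments that, if the adaptive choices are unrestricted, optimal conditional inference uses only the last batch. The quantities conditioned on there are real valued, and can record all of the earlier data. In a fully sequential design the last batch is one subject, and the corresponding lower bound on the information is a constant. However, sample sizes are integers, and they must be built up one subject at a time while new responses are arriving. It is not clear how much they can record. No lower bound that grows with $n$ and holds for every design appears to be available.

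This paper finds that the answer depends on the number of treatments. With two treatments every design leaves conditional information whose expected trace is at least of order $(\log n)^2$, and this order is attained. With three or more treatments the expected trace can stay bounded, so that the conditional information in the entire trial is that of a fixed number of subjects. The extremal designs can share the limiting allocation of any given design. Therefore assumptions on the limiting allocation, such as those in \citet{Lane}, cannot improve the guarantee.

The proofs draw on ideas from other areas. The construction resembles the tracking of an unstable system at a finite data rate [\citet{Nair} and \citet{Kostina}], with two treatments corresponding to the critical rate. It uses the quantile splitting of \citet{Horstein} and binning in the manner of \citet{Wyner}. The lower bound rests on a counting lemma that is a quantitative relative of Sard's theorem for $C^{1,1}$ functions in the plane [\citet{Bates}]. The use of isoperimetry at every scale in that lemma was suggested by the work of \citet{Mitchison} on numberings of a square array. None of these results is assumed.

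Section \ref{sec:pre} describes the class of designs. Section \ref{sec:info} gives the lower bound and the designs that attain it. Section \ref{sec:inf} gives two consequences for conditional inference. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

A total of $n$ subjects are assigned in sequence to treatments $1,\ldots,K$. Among the first $t$ subjects, let $N_k(t)$ be the number who receive treatment $k$ and let $S_k(t)$ be the number of their successes. The corresponding vectors are $\bN(t)$ and $\bS(t)$, and the argument is omitted when $t=n$. The setting is that of \citet{Lane}, written in terms of a table of responses.

\begin{condition}\label{C1}\mbox{}
\begin{enumerate}[nolistsep]
\item The integers $n\ge2$ and $K\ge2$ are not random.
\item The $j$th subject to receive treatment $k$ has response $\xi_{kj}$. The $\xi_{kj}$ are independent Bernoulli variables with means $p_k\in(0,1)$.
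\item Each assignment is a function of the earlier assignments and responses and of a randomization variable $U$, which is independent of the $\xi_{kj}$. These functions and the law of $U$ may depend on $n$, but not on $\bp=(p_1,\ldots,p_K)^T$.
\end{enumerate}
\end{condition}

Let $\F(t)$ be generated by $U$ and the first $t$ assignments and responses. Given $\F(t)$, the unused $\xi_{kj}$ are independent and have their original distributions. Throughout, $C$ denotes a positive constant that depends only on $K$ and $\bp$ and may change from line to line.

The likelihood is proportional to $\prod_k p_k^{S_k}(1-p_k)^{N_k-S_k}$. Hence the distribution of $\bS$ given $\bN$ is an exponential family in the log odds. With $V=\mathrm{diag}\{p_k(1-p_k)\}$, the unconditional and conditional information are
\begin{align}\label{eq:info}
I_{\bS,\bN}(\bp)=V^{-1}\mathrm{diag}\{\E[N_k]\}
\qquad\mbox{and}\qquad
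\Ic=V^{-1}\Var[\bS|\bN]\,V^{-1}.
\end{align}
The second formula is from Theorem 1 of \citet{Lane}. As in that paper, information will be summarized by a trace.

\subsection{Illustrative Examples}\label{sec:ex}

If the sample sizes are fixed in advance, then the two matrices in \eqref{eq:info} coincide and their trace is of order $n$.

Under the play the winner rule for two treatments [\citet{Zelen}], a treatment is repeated until it fails and is then replaced by the other. The two failure counts differ by at most one, so $\bN$ determines $S_1-S_2$ to within one unit. The smallest eigenvalue of $\Ic$ is therefore bounded. Thus a classical design already loses nearly all information in one direction. The trace measures whether this can happen in all directions at once.

In every design $\bN$ is $\F(n-1)$-measurable, so the last response survives the conditioning. The law of total variance gives
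\begin{align}\label{eq:last}
\Tr\Ic\ \ge\ \min_k\{p_k(1-p_k)\}^{-1}\ \ge\ 4 .
\end{align}

\section{Information}\label{sec:info}

This section determines when \eqref{eq:last} can be improved. An informal count explains why two treatments are special. The last $m$ subjects can be divided among the treatments in about $m^{K-1}$ ways, while their successes have about $m^{K/2}$ typical values. If $K\ge3$ the sample sizes have room to record the successes. If $K=2$ the two counts are of the same order for every $m$, and small losses can accumulate over the scales $m=n/2,n/4,\ldots$.

\subsection{A Lower Bound for Two Treatments}

The first result limits how accurately the successes can be predicted from the sample sizes, even with knowledge of $\bp$.

\begin{theorem}\label{thm:lower}
Let $K=2$. There is a constant $C$, depending only on $\bp$, such that the following holds for every design satisfying Condition \ref{C1} and every $L\ge1$. If $\mathcal S_0,\ldots,\mathcal S_n$ are subsets of $\mathbb Z^2$ with at most $L^2$ points each, then
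\begin{align}\label{eq:list}
P\{\bS\in\mathcal S_{N_1}\}\le \frac{CL}{\log n}.
\end{align}
Further,
\begin{align}\label{eq:tail}
P\{\Tr\Ic\le L^2\}\le\frac{CL}{\log n}.
\end{align}
\end{theorem}

The theorem does not require the allocation proportions to converge or to stay away from zero. It also shows that the information is not merely large on rare events. For any $\varepsilon_n\to0$, the trace exceeds $\varepsilon_n(\log n)^2$ with probability tending to one, uniformly over all designs.

\subsection{Designs with Minimum Information}\label{sec:design}

The following modification of an arbitrary design writes the successes into the digits of the sample sizes. Put
\[
M=2^K,\qquad b=2^{K-1},\qquad \lambda=2^{(3K-2)/4},\qquad q=\lceil 8\sqrt M\log n\rceil .
\]
Note that $b^K=M^{K-1}$. Also $\sqrt M=\lambda=b$ if $K=2$, and $\sqrt M<\lambda<b$ if $K\ge3$. Let $D$ be the largest integer such that $u=q^KM^D\le n/\log n$. Assume that $n$ is large enough that $D\ge1$ and $4Ku\le n$.

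\begin{enumerate}
\item Use the given design for the first $n-(4K-1)u$ subjects.

\item Of the next $2Ku$ subjects, assign between $u$ and $2u-1$ to each treatment $k<K$, so that its sample size becomes a multiple of $u$. Assign the others to treatment $K$. This step ends at $t_*=n-(2K-1)u$. For $k=1,\ldots,K$ and $t\ge t_*$ define
\[
r_k=\left\lfloor \frac{S_k(t_*)}{\sqrt u}\right\rfloor,\qquad
\bar p_k=\frac{r_k\sqrt u}{N_k(t_*)},\qquad
x_k(t)=S_k(t)-\bar p_kN_k(t).
\]

\item Assign $u$ subjects to each treatment.

\item Represent the residues of $r_1,\ldots,r_K$ modulo $q$ by one integer $0\le d_*<q^K$. Assign $d_*M^D$ subjects to treatment 1. Then use treatment $K$ until $(K-1)M^D$ subjects remain.

\item Set $w_{Dk}(x)=\exp(-|x|/\sqrt u)$ for each $k$. For $j=D,\ldots,1$ do the following, starting at time $t_j=n-(K-1)M^j$.
\begin{enumerate}
\item For each $k$, divide the real line into $b$ intervals over which $w_{jk}$ has equal integrals. Let $J_{jk}$ be the interval containing $x_k(t_j)$, and set
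\[
w_{j-1,k}(x)=\min\left[w_{jk}(x),\ \exp\{-\dist(x,J_{jk})/\lambda^j\}\right].
\]
\item Use a fixed bijection to represent the ranks of the $K$ selected intervals by digits $d_{j1},\ldots,d_{j,K-1}$ in $\{0,\ldots,M-1\}$. Assign $d_{jk}M^{j-1}$ subjects to each treatment $k<K$. Then use treatment $K$ until $(K-1)M^{j-1}$ subjects remain.
\end{enumerate}

\item Assign the last $K-1$ subjects to treatment $K$.
\end{enumerate}

This will be called the \textit{recording design}. It satisfies Condition \ref{C1}, and it differs from the given design in at most the last $4Kn/\log n$ allocations.

\begin{theorem}\label{thm:upper}
Start from any design satisfying Condition \ref{C1}. For all $n$ exceeding a threshold that depends only on $K$, and for every $\bp\in(0,1)^K$, the recording design satisfies
\[
\E[\Tr\Ic]\le
\begin{cases}
C(\log n)^2, & K=2,\\
C, & K\ge3,
\end{cases}
\]
where $C$ depends only on $K$ and $\bp$.
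\end{theorem}

\subsection{Relative Information}

Take $L$ to be a small multiple of $\log n$ in \eqref{eq:tail}. Together with \eqref{eq:last} and Theorem \ref{thm:upper}, this gives the main conclusion.

\begin{corollary}\label{cor}
Fix $\bp\in(0,1)^K$, and let $\mathcal I_K(n)$ be the infimum of $\E[\Tr\Ic]$ over all designs satisfying Condition \ref{C1}. For all large $n$,
\[
C^{-1}(\log n)^2\le \mathcal I_2(n)\le C(\log n)^2,
\qquad\qquad
4\le\mathcal I_K(n)\le C\quad(K\ge3).
\]
\end{corollary}

Suppose the given design satisfies $N_k/n\to\nu_k$ in probability for constants $\nu_k>0$. Then so does the recording design. Its estimates $S_k/N_k$ are consistent, and $n^{-1}I_{\bS,\bN}(\bp)$ has the same limit as before. In particular, the large sample assumptions in Condition 3.1 of \citet{Lane} hold. Nevertheless, the relative efficiency $\Ic\{I_{\bS,\bN}(\bp)\}^{-1}$ of the recording design has expected trace of order $(\log n)^2/n$ if $K=2$, and $1/n$ if $K\ge3$. By Corollary \ref{cor}, no design with these limiting proportions has a smaller order.

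\section{Conditional Inference}\label{sec:inf}

An exact conditional test refers $\bS$ to its distribution given $\bN$. Two practical concerns are that this distribution may be very discrete and that the test may have little power. Discreteness can be measured by the expected size of the largest atom,
\[
\Delta_n=\E\Big[\max_{\boldsymbol s}P\{\bS=\boldsymbol s|\bN\}\Big].
\]

\begin{theorem}\label{thm:inf}
Assume Condition \ref{C1} and fix $\bp$.
\begin{enumerate}[nolistsep]
\item If $K=2$, then $\Delta_n\le C/\log n$ for every design. If $K\ge3$, then $\Delta_n\ge C^{-1}$ for the recording design and all large $n$.
\item Let $K\ge2$ and use the recording design. If tests $\phi_n$ satisfy $\E_{\bp}[\phi_n|\bN]\le\alpha$, then
$\limsup_n\E_{\bp+\boldsymbol h/\sqrt n}[\phi_n]\le\alpha$ for every $\boldsymbol h\in\mathbb R^K$.
\end{enumerate}
\end{theorem}

With two treatments, then, the atoms of the conditional reference distribution vanish in probability whatever the design. With three they need not. The second part shows that the information guaranteed by Theorem \ref{thm:lower} does not ensure power at the usual scale in even one direction.

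\section{Discussion}

This paper determined the order of the least conditional information that a binary response-adaptive allocation design can leave. The favorable comparisons in \citet{Lane} are properties of the particular allocation rules studied there. They do not follow from the form of the likelihood or from convergence of the allocation proportions. What does follow is an expected trace of order at least $(\log n)^2$ for two treatments, and only a constant for more.

The results give orders of magnitude, and the leading constants have not been determined. The recording design is an extremal example and is not proposed for use in a trial. It requires $n$ to be known, and its final allocations are deterministic. Whether the same orders can be attained by a rule that does not use $n$ is left open. Finally, Fisher information is a local quantity, and no claim is made about the power of conditional tests against alternatives farther away than order $n^{-1/2}$.

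\appendix

\section{Proof of Theorem \ref{thm:lower}}

The proof follows the expected number of still feasible sample sizes for which the prediction in \eqref{eq:list} would be correct. This number is a supermartingale. Lemma \ref{lem:key} shows that it cannot stay nearly constant over many scales, since otherwise there would be a set of points violating the following lemma.

\begin{lemma}\label{lem:sard}
Let $h\ge1$, and let $\Gamma$ be a finite subset of $\mathbb Z\times\mathbb R^2$ such that
\begin{align}\label{eq:holder}
|c-c'|\le|x-x'|^2+h\qquad\mbox{for all }(c,x),(c',x')\in\Gamma .
\end{align}
Suppose all the points $x$ lie in a disc of radius $R\ge2\sqrt h$. Then the number of distinct indices $c$ in $\Gamma$ is at most $CR^2/\log^2(R/\sqrt h)$, where $C$ is an absolute constant.
\end{lemma}

\noindent\textit{Proof of Lemma.}
For $\Gamma'\subset\Gamma$, let $T(\Gamma')$ be the number of distinct indices. Let $\mathcal A_r(\Gamma')$ be the area of the $r$-neighborhood of the projection of $\Gamma'$ on $\mathbb R^2$. Put $r_j=2^j\sqrt h$. We show by induction that, for an absolute constant $\eta>0$,
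\begin{align}\label{eq:area}
\mathcal A_{r_j}(\Gamma')\ge\eta(j+1)^2T(\Gamma')\qquad\mbox{for all }\Gamma'\subset\Gamma .
\end{align}
The lemma follows on taking $j=\lfloor\log_2(R/\sqrt h)\rfloor$, since then $\mathcal A_{r_j}(\Gamma)\le4\pi R^2$.

For $j=0$, choose a maximal set of projected points with mutual distances greater than $2r_0$. The discs of radius $r_0$ around them are disjoint. By \eqref{eq:holder}, the points within $2r_0$ of any one of them carry at most $11r_0^2$ indices. So \eqref{eq:area} holds if $\eta\le\pi/11$.

Now let $j\ge1$, fix a nonempty $\Gamma'$, and let $\delta(y)$ be the distance from $y\in\mathbb R^2$ to its projection. For real $s$ define
\[
\psi_s(y)=\min_{(c,x)\in\Gamma'}\{|c-s|+4|y-x|^2\}.
\]
Let $(c,x)$ attain the minimum, and let $(c',x')\in\Gamma'$ satisfy $|y-x'|=\delta(y)$. Then
\[
4|y-x|^2\le4\delta^2+|c-c'|\le6\delta^2+2|y-x|^2+h .
\]
Hence $|\nabla\psi_s(y)|=8|y-x|\le14\{\delta(y)+r_0\}$ almost everywhere.

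Take $i<j$, write $r=r_i$, and put $g_s=(6-\psi_s/r^2)_+$. If $g_s(y)>0$, then $\delta(y)\le|y-x|\le2r$ and $|s-c'|\le|s-c|+|c-c'|\le23r^2$. Therefore
\begin{align}\label{eq:grad}
\int\|\nabla g_s\|_1\,ds\le C\int_{\{\delta\le2r\}}\{\delta(y)+r_0\}\,dy .
\end{align}
Let $\Gamma'_s$ consist of the points of $\Gamma'$ with $|c-s|\le r^2$. Then $g_s\ge1$ on the $r$-neighborhood of its projection, and $T(\Gamma'_s)\le3r^2$. The Sobolev inequality states that $\|g\|_2\le\|\nabla g\|_1$ for compactly supported Lipschitz functions on the plane. With the induction hypothesis it gives
\[
\|\nabla g_s\|_1\ge\mathcal A_r(\Gamma'_s)^{1/2}\ge\sqrt\eta\,(i+1)\,T(\Gamma'_s)/(\sqrt3\,r).
\]
Since $\int T(\Gamma'_s)\,ds=2r^2T(\Gamma')$, comparison with \eqref{eq:grad} yields
\[
\sqrt\eta\,(i+1)T(\Gamma')\le C\int_{\{\delta\le2r_i\}}\frac{\delta(y)+r_0}{r_i}\,dy .
\]
Sum over $i=0,\ldots,j-1$. At each $y$ the integrands add up to at most 6, and they vanish if $\delta(y)>r_j$. Thus $\sqrt\eta\,(j+1)^2T(\Gamma')\le C_0\mathcal A_{r_j}(\Gamma')$ for an absolute constant $C_0$. This gives \eqref{eq:area} if $\eta\le C_0^{-2}$. \hfill$\Box$

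\medskip
Four facts about the binomial distribution with fixed $p\in(0,1)$ will be used. Distances between distributions are in total variation.
\begin{enumerate}[label=(B\arabic*),nolistsep]
\item $P\{\Bin(j,p)=s\}\le C(j+1)^{-1/2}\exp[-(s-jp)^2/\{C(j+1)\}]$.
\item If $j$ is large and $|s-jp|\le100\sqrt j$, then $P\{\Bin(j,p)=s\}\ge C^{-1}j^{-1/2}$.
\item The distance between $\Bin(j,p)$ and its shift by an integer $s$ is at most $C|s|/\sqrt j$.
\item Given that $c$ Bernoulli trials have $s$ successes, the number of successes in $j$ specified trials is within distance $4j/c+C\sqrt j\,|s/c-p|$ of $\Bin(j,p)$.
\end{enumerate}
The first two follow from Stirling's formula, and the third from (B1) and unimodality. For the fourth, \citet{Diaconis} show that $j$ draws with and without replacement from a two-color urn of $c$ balls are within distance $4j/c$. Pinsker's inequality then compares $\Bin(j,s/c)$ with $\Bin(j,p)$.

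Consider a two-treatment design with $m$ subjects. For $c=0,\ldots,m$ let
\[
Z_c=\Big(\sum_{j\le c}(\xi_{1j}-p_1),\ \sum_{j\le m-c}(\xi_{2j}-p_2)\Big).
\]
This is the centered vector of successes that results if $N_1(m)=c$. Its coordinates are a random walk and an independent time-reversed random walk, so $(Z_c)$ is a Markov chain. At time $t$ the feasible values of $N_1(m)$ form the window
\[
W(t)=[N_1(t),\,m-N_2(t)],
\]
which has length $m-t$. Let $f(c,x)\ge0$ be weights on the possible values $x$ of $Z_c$, with $\sum_xf(c,x)\le a^2$ for every $c$. Define
\[
v(t)=\sum_{c\in W(t)}\E[f(c,Z_c)|\F(t)] .
\]
Because the windows decrease, $v$ and $\sqrt v$ are supermartingales.

Let $\zeta(t)$ have coordinates $S_k(t)-p_kN_k(t)$. Given $\F(t)$, with $c\in W(t)=[\alpha,\beta]$, the coordinates of $Z_c-\zeta(t)$ are independent centered binomials with $c-\alpha$ and $\beta-c$ trials. By (B1),
\begin{align}\label{eq:kernel}
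\E\left[f(c,Z_c)\left\{1+\frac{|Z_c-\zeta(t)|}{\sqrt{m-t+1}}\right\}\,\middle|\,\F(t)\right]
\le\frac{Ca^2}{\sqrt{(c-\alpha+1)(\beta-c+1)}} .
\end{align}
The sum of the right side over $W(t)$ is at most $Ca^2$. Its sum over the indices within $s$ of an end of $W(t)$ is at most $Ca^2\{(s+1)/(m-t+1)\}^{1/2}$.

\begin{lemma}\label{lem:key}
There are $\varepsilon\in(0,1)$ and $C_1$, depending only on $\bp$, with the following property. For any design and weights as above, if $v(0)=1$, $1\le k\le m$ and $\log(m/k)\ge C_1a$, then $\E\sqrt{v(m-k)}\le1-\varepsilon$.
\end{lemma}

\noindent\textit{Proof of Lemma.}
Suppose not. Then there is a sequence of instances with $\log(m/k)/a\to\infty$ and $\E\sqrt{v(t)}\to1$, where $t=m-k$. All limits are taken along this sequence. By \eqref{eq:kernel}, $a$ is bounded away from zero. Put $\rho=\lfloor(m/k)^{1/10}\rfloor$. Then
\begin{align}\label{eq:rho}
(\log\rho)/a\to\infty,\qquad\mbox{and hence}\qquad a^2/\sqrt\rho\to0 .
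\end{align}
Since $\E[v(t)]\le1$, we have $\E[(\sqrt{v(t)}-1)^2]\to0$, and so $\E|v(t)-1|\to0$.

Write $\omega$ for $U$ together with the first $m$ responses on each treatment. Define a probability measure for $\omega$ and an additional index $\kappa$ by
\[
Q(d\omega,\kappa=c)=f(c,Z_c)\,P(d\omega).
\]
The symbol $\E$ continues to denote expectation under $P$. On $\F(t)$, the measure $Q(\,\cdot\cap\{\kappa\in W(t)\})$ has density $v(t)$. Therefore
\begin{align}\label{eq:QP}
Q\{\kappa\in W(t)\}\to1,\quad\mbox{and the distance between $Q$ and $P$ on $\F(t)$ tends to }0 .
\end{align}
By \eqref{eq:kernel} at time 0,
\begin{align}\label{eq:bulk}
Q\{m/\rho\le\kappa\le m-m/\rho,\ |Z_\kappa|\le\rho\sqrt m\}\to1 .
\end{align}

Let $g$ be either $\rho^3k$ or $\rho^4k$. There is a grid $0=b_0<\cdots<b_r=m$, with spacing $g$ except for possibly shorter end cells, such that eventually
\begin{align}\label{eq:grid}
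Q\{\dist(\kappa,\mathrm{grid})\le2\rho^2k\}=o(1),\qquad
Q\{\dist(\kappa,\mathrm{grid})\ge g/4\}\ge1/5 .
\end{align}
Indeed, over the $g$ translates of $g\mathbb Z$ these probabilities average at most $5/\rho$ and $1/2+o(1)$, respectively. By Markov's inequality, some translate makes the first at most $\rho^{-1/2}$ and the second at least $1/4$. Adding the points $0$ and $m$ has a negligible effect by \eqref{eq:bulk}.

Cell $i$ is $[b_{i-1},b_i)$, with $m$ included in the last cell. Let $\iota$ be the cell containing $\kappa$. Let the block $\omega_i$ consist of the $\xi_{1j}$ with $b_{i-1}<j\le b_i$ and the $\xi_{2j}$ with $m-b_i<j\le m-b_{i-1}$. The $\sigma$-field $\HH=\sigma(Z_{b_0},\ldots,Z_{b_r})$ is generated by the two success totals in each block. Thus $\omega_1,\ldots,\omega_r,U$ are independent under $P$ given $\HH$, and
\[
A_i=\E\Big[\sum_{c\in\mathrm{cell}\ i}f(c,Z_c)\,\Big|\,\HH\Big]
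\]
is a function of $(Z_{b_{i-1}},Z_{b_i})$. Steps 1 and 2 show that, for either value of $g$, there is an $\HH$-measurable index $i^*$ with
\begin{align}\label{eq:one}
\E\sum_i\big|A_i-1\{i=i^*\}\big|\to0 .
\end{align}

\smallskip
\noindent\textit{Step 1. The distance between $Q$ and $P$ on $\F(t)\vee\HH$ tends to 0.}
By \eqref{eq:QP} and \eqref{eq:grid} we may restrict to the event that $\kappa\in W(t)$ and that $W(t)$ lies in one cell $i$, at distance at least $\rho^2k$ from its ends. Given $\F(t)$, $\kappa=c$ and $Z_c$, the law of $\omega$ under $Q$ is $P(\,\cdot\,|\F(t),Z_c)$. Under this law the $\xi_{1j}$ with $j>c$ and the $\xi_{2j}$ with $j>m-c$ have their original joint distribution. Changing the value of $Z_c$ therefore affects the law of the grid values only by shifting two independent binomials, with $b_i-c$ and $c-b_{i-1}$ trials. Now $P(\,\cdot\,|\F(t))$ is a mixture of these laws over $Z_c$. By (B3), the distance on $\HH$ between $Q(\,\cdot\,|\F(t),\kappa,Z_\kappa)$ and $P(\,\cdot\,|\F(t))$ is at most
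\[
C\{|Z_\kappa-\zeta(t)|+\sqrt k\}/(\rho\sqrt k).
\]
By \eqref{eq:kernel}, the $Q$-integral of this bound over $\{\kappa\in W(t)\}$ is at most $Ca^2/\rho\to0$. Together with \eqref{eq:QP}, this proves the claim.

\smallskip
\noindent\textit{Step 2. Proof of \eqref{eq:one}.}
Let $t'=m-\rho k$, and let $I=I(\omega)$ be the cell containing $N_1(t')$. Apply \eqref{eq:kernel} at time $t'$ to the indices within $k$ of an end of $W(t')$. With \eqref{eq:QP} and \eqref{eq:grid}, this gives
\begin{align}\label{eq:nest}
Q\{[\kappa-k,\kappa+k]\subset W(t')\subset\mathrm{cell}\ \iota\}\to1 .
\end{align}
Under both $P$ and $Q$, draw $\tilde\omega$ from $P(\,\cdot\,|\HH)$, independently of everything else given $\HH$. Let $\omega^{[i]}$ be $\tilde\omega$ with its $i$th block replaced by $\omega_i$. For $c$ in cell $i$, the density $f(c,Z_c)$ depends only on $\HH$ and $\omega_i$. Hence $(\omega^{[\iota]},\kappa)$ and $(\omega,\kappa)$ have the same law under $Q$. Applying \eqref{eq:nest} to both, and using \eqref{eq:QP}, shows that
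\[
\mathcal B=\{W(t;\omega)\subset W(t';\omega^{[I]})\subset\mathrm{cell}\ I\}
\]
has $Q$-probability tending to one.

The event $\mathcal B$ is determined by $\F(t)$ and $\tilde\omega$. To see this, note that whether a run of the design has $W(t')=[\alpha',\beta']$ depends only on its randomization variable, its first $\alpha'$ responses on treatment 1, and its first $m-\beta'$ responses on treatment 2. If $[\alpha',\beta']\supset W(t;\omega)$, then every such response taken from $\omega$ has been observed by time $t$. Step 1 therefore gives $P(\mathcal B)\to1$.

Put $q_i=P\{I=i|\HH,\omega_i\}$ and $\Sigma=\sum_iq_i$. Then
\[
\E[q_I]=\E\sum_iq_i^2=P\{I(\omega^{[I]})=I\}\ge P(\mathcal B)\to1 .
\]
Since $\E[\Sigma|\HH]=1$, it follows that $\E[\Sigma-q_I]\to0$. Given $\HH$ the $q_i$ are independent and lie in $[0,1]$, so $\E[e^\Sigma]\le e^{e-1}$. The variable $\sum_{i\ne j}q_iq_j$ is at most $\Sigma^2$ and at most $2\Sigma(\Sigma-q_I)$. It is thus uniformly integrable and tends to zero in probability. By conditional independence,
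\[
1-\E\sum_iP\{I=i|\HH\}^2=\E\sum_{i\ne j}q_iq_j\to0 .
\]
If $i^*$ maximizes $P\{I=i|\HH\}$, then $P\{I=i^*\}\to1$. Step 1 and \eqref{eq:nest} now give $\E\sum_{i\ne i^*}A_i=Q\{\iota\ne i^*\}\to0$. Finally, $\sum_iA_i$ is the density of $Q$ on $\HH$, and it tends to one in $L^1$ by Step 1. This proves \eqref{eq:one}.

\smallskip
\noindent\textit{Step 3. The value of $Z$ at a grid point reveals on which side $\kappa$ lies.}
Take $g=\rho^3k$. Let $\theta\to0$ be positive, with $\theta^2$ at least the left side of \eqref{eq:one}. By the Markov property,
\[
H_j=\E\Big[\sum_{i>j}A_i\,\Big|\,Z_{b_0},\ldots,Z_{b_j}\Big]
\]
is a function of $Z_{b_j}$ alone. Let $\sigma$ be the first $j$ with $H_j<\theta$, which exists because $H_r=0$. Then
\[
Q\{\sigma<\iota\}=\E\sum_{i>\sigma}A_i=\E[H_\sigma]\le\theta .
\]
Next let $\tau$ be the first $i$ with $A_i>1/2$, or $r$ if there is none. This is a stopping time. By \eqref{eq:one}, $P\{\tau\ne i^*\}\le2\theta^2$ and $\E\sum_{i>\tau}A_i\le3\theta^2$. Stopping at the first $j\ge\tau$ with $H_j\ge\theta$ shows that such a $j$ exists with $P$-probability at most $3\theta$. Using \eqref{eq:one} once more,
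\[
Q\Big\{\max_{j\ge\iota}H_j\ge\theta\Big\}
=\E\sum_iA_i\,1\Big\{\max_{j\ge i}H_j\ge\theta\Big\}\le3\theta^2+3\theta .
\]
Let $\mathcal E_c$ be the event that $H_j\ge\theta$ whenever $b_j<c$, and $H_j<\theta$ whenever $b_j>c$. We have shown that $Q(\mathcal E_\kappa)\ge1-7\theta$ eventually.

Call a possible value $(c,x)$ of $(\kappa,Z_\kappa)$ \textit{good} if it satisfies the inequalities in \eqref{eq:bulk} and $P(\mathcal E_c|Z_c=x)\ge1-\sqrt\theta$. Given $(\kappa,Z_\kappa)=(c,x)$, the law of $\omega$ under $Q$ is $P(\,\cdot\,|Z_c=x)$. So, by Markov's inequality, $(\kappa,Z_\kappa)$ is good with $Q$-probability tending to one.

Put $d=\rho^4k$. Let $(c,x)$ be good and let $|c''-c|\le d$. Given $Z_c=x$, the coordinates of $Z_{c''}-x$ are independent. Up to sign and centering, one is binomial and the other hypergeometric. By (B4), their law is within distance
\begin{align}\label{eq:free}
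C\rho d/m+C\rho^2\sqrt{d/m}\le C/\rho
\end{align}
of the law in which both are binomial with $|c''-c|$ trials.

We claim that eventually any two good points with $|c-c'|\le d$ satisfy
\begin{align}\label{eq:good}
|c-c'|\le|x-x'|^2+3\rho^3k .
\end{align}
Suppose this fails, with $\ell=c'-c>0$. Then $|x-x'|\le\sqrt\ell$, and the middle third of $[c,c']$ contains a grid point $b_j$. Consider the laws of $Z_{b_j}$ given $Z_c=x$ and given $Z_{c'}=x'$. Their binomial approximations are supported on the same translate of $\mathbb Z^2$. By (B2), both give mass at least $(C\ell)^{-1}$ to every point of this translate within $\sqrt\ell$ of $x$. By \eqref{eq:free}, the distance between the two laws is at most $1-C^{-1}+o(1)$. However, the event $\{H_j\ge\theta\}$ has probability at most $\sqrt\theta$ under the first and at least $1-\sqrt\theta$ under the second. This contradiction proves \eqref{eq:good}.

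\smallskip
\noindent\textit{Step 4. There are too many good points.}
Keep the definition of good from Step 3, but now use the grid with $g=d$. Consider the event that $(\kappa,Z_\kappa)$ is good, that $\kappa$ lies in cell $i^*$ at distance at least $d/4$ from its ends, and that $Z_\kappa$ is within $10\sqrt d$ of the values of $Z$ at both ends of its cell. By \eqref{eq:free} and Chebyshev's inequality, the last requirement fails with $Q$-probability at most $0.01+o(1)$. By \eqref{eq:grid} and \eqref{eq:one}, the event eventually has $Q$-probability at least $1/6$. Consequently, for some realization of the grid values,
\[
\sum_{(c,x)\in\Gamma}f(c,x)\,P\{Z_c=x|\HH\}\ge1/6,
\]
where $\Gamma$ is the set of points $(c,x)$ meeting these requirements for that realization.

The conditional probability in this sum is the product of the probabilities of the increments of $Z$ on the two sides of $c$ in the cell, divided by the probability of the increment across the cell. By (B1) and (B2), it is at most $C/d$. Each index has total weight at most $a^2$, so $\Gamma$ has at least $d/(Ca^2)$ distinct indices. On the other hand, \eqref{eq:good} allows Lemma \ref{lem:sard} to be applied with $h=3\rho^3k$ and $R=10\sqrt d$. It shows that $\Gamma$ has at most $Cd/(\log\rho)^2$ distinct indices. Hence $\log\rho\le Ca$, contrary to \eqref{eq:rho}. \hfill$\Box$

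\medskip
To prove the theorem, take $m=n$, and let $f(c,Z_c)$ be the indicator that the uncentered version of $Z_c$ belongs to $\mathcal S_c$. Then $v(n)=1\{\bS\in\mathcal S_{N_1}\}$, and $v\le CL^2$ at all times by \eqref{eq:kernel}.

Let $s<t<n$ and $\ell=\log\{(n-s)/(n-t)\}$. Given $\F(s)$, the rest of the trial is a design with $n-s$ subjects. If $v(s)>0$, translate the weights to this design and divide them by $v(s)$, so that $a=L/\sqrt{v(s)}$. Lemma \ref{lem:key} applies when $\sqrt{v(s)}\ge C_1L/\ell$. Otherwise use the supermartingale property. In both cases,
\begin{align}\label{eq:rec}
\E[\sqrt{v(t)}\,|\F(s)]\le(1-\varepsilon)\sqrt{v(s)}+C_1L/\ell .
\end{align}
Let $J=\lfloor\log_2n\rfloor$ and $y_j=L^{-1}\E\sqrt{v(n-2^{J-j})}$ for $0\le j\le J$. The $y_j$ are bounded by $C$. By \eqref{eq:rec},
\[
y_j\le(1-\varepsilon)y_{j-i}+2C_1/i,\qquad1\le i\le j .
\]
Choose $C_2\ge16C_1/\varepsilon^2$, depending only on $\bp$, so that $y_j\le C_2/j$ for $1\le j\le4/\varepsilon$. For larger $j$ take $i=\lfloor\varepsilon j/2\rfloor\ge\varepsilon j/4$. By induction,
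\[
y_j\le\frac{1-\varepsilon}{1-\varepsilon/2}\,\frac{C_2}{j}+\frac{8C_1}{\varepsilon j}\le\frac{C_2}{j}.
\]
Therefore $P\{\bS\in\mathcal S_{N_1}\}=\E\sqrt{v(n)}\le Ly_J\le C_2L/J$, which is \eqref{eq:list}.

Finally, let $\mathcal S_c$ consist of the at most $9L^2$ lattice points within $L$ of $\E[\bS|N_1=c]$. On the event $\{\Tr\Ic\le L^2\}$, equation \eqref{eq:info} gives $\Tr\Var[\bS|\bN]\le L^2/16$. On this event Chebyshev's inequality gives $P\{\bS\in\mathcal S_{N_1}|\bN\}\ge15/16$. Thus \eqref{eq:tail} follows from \eqref{eq:list}. \hfill$\Box$

\section{Proof of Theorem \ref{thm:upper}}

By \eqref{eq:info}, it is enough to find a predictor $\hat{\bS}$, depending only on $\bN$ and $\bp$, for which $\E|\bS-\hat{\bS}|^2$ has the stated order. For $k<K$ the construction gives
\[
N_k=N_k(t_*)+u+1\{k=1\}\,d_*M^D+\sum_{j=1}^Dd_{jk}M^{j-1}.
\]
The first two terms are multiples of $u$, and the remaining terms add up to less than $u$. Hence $\bN$ determines $\bN(t_*)$, the residues of the $r_k$, and all of the digits. It therefore determines the functions $w_k:=w_{0k}$.

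Each $w_k$ is positive, log-concave, integrable and at most one. Let $\mu_k$ be its smallest maximizer. Integrating separately over $J_{jk}$ and its complement gives $\int w_{j-1,k}\le b^{-1}\int w_{jk}+2\lambda^j$. Hence
\[
\int w_k\le z:=2\sqrt u\,b^{-D}+2b\sum_{j=1}^D(\lambda/b)^j .
\]
If $K=2$, then $z=2q+4D\le C\log n$. If $K\ge3$, then $z\le C$, because $\lambda<b$ and $\sqrt u\,b^{-D}=q^{K/2}(\sqrt M/b)^D$ with $D$ of order $\log n$. By unimodality, for any real $x$,
\begin{align}\label{eq:unimodal}
|x-\mu_k|\,w_k(x)\le z
\qquad\mbox{and}\qquad
\sum_{y\in x+\mathbb Z}w_k(y)\le z+1\le2z .
\end{align}

Let $\tilde r_k$ be an integer congruent to $r_k$ modulo $q$ that is closest to $p_kN_k(t_*)/\sqrt u$. Define $\hat S_k$ to be $\mu_k+N_k\tilde r_k\sqrt u/N_k(t_*)$, truncated to $[0,n]$. If $\tilde r_k\ne r_k$, then
\[
|S_k(t_*)-p_kN_k(t_*)|\ge q\sqrt u/4\ge2\sqrt{n\log n},
\]
where $u>n/(M\log n)$ was used. By Azuma's inequality this has probability at most $2n^{-2}$. If $\tilde r_k=r_k$, then $|S_k-\hat S_k|\le|x_k(n)-\mu_k|$. Thus
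\begin{align}\label{eq:mse}
\E|\bS-\hat{\bS}|^2\le2K+\sum_k\E|x_k(n)-\mu_k|^2 .
\end{align}

Put $G=\sqrt u\max_k|p_k-\bar p_k|$. Since $N_k(t_*)\ge u$,
\[
G\le1+\sqrt u\,\max_k\sup_{j\ge u}\Big|j^{-1}\sum_{i\le j}\xi_{ki}-p_k\Big| .
\]
Sample means form a reverse martingale, so Doob's inequality and Hoeffding's lemma give $P\{G>1+y\}\le2Ke^{-2y^2}$. Each exponential moment of $G$ is therefore bounded uniformly in $n$.

Write $P_*$ and $\E_*$ for probability and expectation given $\F(t_*)$. Let $R_{jk}=|x_k(n)-x_k(t_j)|$. The difference inside this absolute value is a sum of at most $KM^j$ martingale differences bounded by one, plus a drift of size at most $KM^jG/\sqrt u\le KGM^{j/2}$. A similar decomposition holds for $x_k(n)-x_k(t_*)$, and $0\le x_k(t_*)<\sqrt u$. By Hoeffding's lemma,
\begin{align}\label{eq:expmom}
\E_*\exp(3R_{jk}/M^{j/2})\le Ce^{CG}
\qquad\mbox{and}\qquad
\E_*\exp\{3|x_k(n)|/\sqrt u\}\le Ce^{CG}.
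\end{align}
These bounds hold whatever allocation rule is used after $t_*$.

\smallskip
\noindent\textit{Three or more treatments.}
Because $x_k(t_j)\in J_{jk}$, the definition of $w_k$ gives
\[
w_k\{x_k(n)\}^{-2}\le e^{2|x_k(n)|/\sqrt u}+\sum_{j=1}^D\big(e^{2R_{jk}/\lambda^j}-1\big).
\]
By convexity, the $j$th term of the sum is at most $(\sqrt M/\lambda)^j\exp(2R_{jk}/M^{j/2})$. Since $\sqrt M<\lambda$, \eqref{eq:unimodal} and \eqref{eq:expmom} give $\E_*|x_k(n)-\mu_k|^2\le Cz^2e^{CG}$. Taking expectations shows that \eqref{eq:mse} is bounded.

\smallskip
\noindent\textit{Two treatments.}
Condition on $\F(t_*)$, and fix one of the $4^D$ digit sequences $e=(d_{D1},\ldots,d_{11})$. It determines intervals $J^e_{jk}$, functions $w^e_k$, modes $\mu^e_k$, and all allocations after $t_*$. Let $x^e_k(t)$ be the process obtained by following these fixed allocations regardless of the responses. The processes $x^e_1$ and $x^e_2$ are independent, and $x^e_k(n)$ takes values in a fixed translate of $\mathbb Z$. If the recording design produces $e$, then $x_k=x^e_k$ and the events
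\[
\mathcal D^e_k=\{x^e_k(t_j)\in J^e_{jk}\mbox{ for all }j\},\qquad k=1,2,
\]
both occur. We claim that
\begin{align}\label{eq:envelope}
P_*\{\mathcal D^e_k,\ x^e_k(n)=x\}\le Ce^{CG}u^{-1/2}\,w^e_k(x)^3 .
\end{align}
For each $j$, the event on the left implies $|x^e_k(n)-x^e_k(t_j)|\ge\dist(x,J^e_{jk})$. This difference does not involve the $u$ responses on treatment $k$ in step 3 of the construction. Condition on all of the other responses and apply (B1), and then apply \eqref{eq:expmom}. This bounds the probability by
\[
Ce^{CG}u^{-1/2}\exp\{-3\,\dist(x,J^e_{jk})/2^j\}.
\]
Also, $x^e_k(n)$ is a shifted binomial with between $u$ and $2u$ trials, and its mean is at most $C(1+G)\sqrt u$ in absolute value. So (B1) bounds the same probability by $Ce^{CG}u^{-1/2}\exp(-3|x|/\sqrt u)$. The minimum of these $D+1$ bounds is \eqref{eq:envelope}.

Use independence and \eqref{eq:envelope}, sum over $e$, and apply \eqref{eq:unimodal}. This gives
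\begin{align*}
\E_*\sum_{k=1}^2|x_k(n)-\mu_k|^2
&\le\frac{Ce^{CG}}{u}\sum_e\sum_{y_1,y_2}w^e_1(y_1)^3w^e_2(y_2)^3\big\{|y_1-\mu^e_1|^2+|y_2-\mu^e_2|^2\big\}\\
&\le Ce^{CG}\,\frac{4^Dz^4}{u}
=Ce^{CG}\,\frac{z^4}{q^2}\le Ce^{CG}(\log n)^2 .
\end{align*}
Taking expectations and substituting in \eqref{eq:mse} completes the proof. \hfill$\Box$

\section{Proof of Theorem \ref{thm:inf}}

For $K=2$, apply \eqref{eq:list} with $L=1$, letting $\mathcal S_c$ consist of a mode of $\bS$ given $N_1=c$. For $K\ge3$, Theorem \ref{thm:upper} and Markov's inequality show that $\Tr\Var[\bS|\bN]\le C$ with probability at least $1/2$. On that event a bounded number of lattice points carry half of the conditional probability. This proves the first part.

For the second part, let $\Lambda_n$ be the likelihood ratio of $\bp+\boldsymbol h/\sqrt n$ to $\bp$ for the full data. Conditioning on one subject at a time gives $\E_{\bp}[\Lambda_n^2]\le(1+C|\boldsymbol h|^2/n)^n$, so $(\Lambda_n)$ is uniformly integrable. The form of the likelihood gives
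\[
\Lambda_n=\Lambda'_n\exp\{\boldsymbol\theta_n^T(\bS-\E_{\bp}[\bS|\bN])\},
\]
where $\Lambda'_n$ is a function of $\bN$ and $\boldsymbol\theta_n=O(n^{-1/2})$ is the change in the log odds. By Theorem \ref{thm:upper} the exponent tends to zero in probability under $\bp$. Hence $\Lambda_n-\Lambda'_n\to0$ in probability. For fixed $B>0$, bounded convergence and the conditional level of $\phi_n$ give
\begin{align*}
\E_{\bp}[\phi_n\Lambda_n]
&\le\E_{\bp}[\phi_n\min(\Lambda'_n,B)]+\E_{\bp}[(\Lambda_n-B)_+]+o(1)\\
&\le\alpha\,\E_{\bp}[\min(\Lambda_n,B)]+\E_{\bp}[(\Lambda_n-B)_+]+o(1).
\end{align*}
The first term is at most $\alpha$. Letting $n\to\infty$ and then $B\to\infty$ proves the result. \hfill$\Box$

\end{document}
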